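# How Many Uncertainty Sizes Does a Min-Max Regret Compromise Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the shape of an uncertainty set is known but its size is not, Chassein and Goerigk propose to minimize the robust objective averaged over all sizes. For the min-max criterion, the mean size alone yields an optimal compromise. For min-max regret, the known exact formulation can involve superpolynomially many sizes. We determine how much is lost if only a few are used.

For uniformly weighted sizes, the worst-case ratio of the classic min-max regret solution at the mean size is exactly the golden ratio. With the best $k$ sizes, the relative loss is $(1+o(1))(\ln k/k)^2$. For the worst weight function it is $(1+o(1))\ln k/k$. We also prove that, for uniform weights, the exact algorithm of Chassein and Goerigk reaches a relative gap of $\varepsilon$ within $O(\varepsilon^{-1/2})$ iterations, and that this is tight. None of these bounds depends on the dimension, the feasible set or the costs.

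## 1 Introduction

A robust optimization model protects a solution against all parameter values in an uncertainty set. For combinatorial problems with uncertain costs, the standard criteria are min-max and min-max regret; see the survey [1]. The size of the set is often harder to justify than its shape, which has led to the study of variable-sized uncertainty [4].

In [5], Chassein and Goerigk ask for one *compromise solution* with the best weighted average performance over all sizes $\lambda$. They show that the min-max version reduces to a single size, the centroid of the weight function. For regret they give an exact formulation that uses every changepoint of the regret functions. For shortest paths there can be superpolynomially many changepoints [3, 5], so they generate them iteratively.

Their experiments suggest that much less is needed. On two-path graphs, the regret solution for $\lambda=1/2$ performs almost like the compromise. Moreover, the iterative algorithm stops after two to three rounds on average, even on large graphs. This raises the question of how many sizes a regret compromise really needs.

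The only previous guarantee we know is the factor 2 for the nominal solution. It follows by integrating the midpoint bound of Kasperski and Zieliński [11], which Conde [8] extended to symmetric uncertainty sets. Guarantees for aggregating a finite list of scenarios are given in [6], but they grow with the number of scenarios.

Several of our tools have earlier counterparts. Replacing each cell of a partition by its centroid is the Jensen bound of stochastic programming [10], and the algorithm of [5] resembles adaptive partition methods [9, 13]. The additive rate $1/k^2$ for approximating one convex function with bounded slopes is also classic [12]. We need a relative bound that holds simultaneously for exponentially many functions with unbounded slopes.

We prove the following results.

- We give the exact worst-case ratio of the centroid size for every weight function. For uniform weights it is $(1+\sqrt5)/2$.
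- For ratio $1+\varepsilon$, asymptotically $\frac12\varepsilon^{-1/2}\ln(1/\varepsilon)$ sizes are necessary and sufficient for uniform weights. For the worst weight function the number is $\varepsilon^{-1}\ln(1/\varepsilon)$. In the uniform case, choosing the sizes with full knowledge of the instance saves at most a constant factor in the worst case.
- For uniform weights, the algorithm of [5] needs $\Theta(\varepsilon^{-1/2})$ iterations in the worst case.

The upper bounds hold for every centrally symmetric shape, including intervals and ellipsoids. The lower bounds use only the proportional intervals of [5].

Section 2 introduces the setting and two basic lemmas. We treat one size in Section 3, several sizes in Section 4, and the iterative algorithm in Section 5. Section 6 gives consequences for specific problems, and Section 7 concludes.

## 2 Regret under Variable-Sized Uncertainty

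### 2.1 Problem Formulation

An *instance* consists of a nonempty set $\mathcal X\subseteq\{0,1\}^n$, nominal costs $\hat c$, and a compact convex set $B=-B$. The uncertainty sets are $\mathcal U(\lambda)=\hat c+\lambda B$ for $\lambda\in[0,1]$. We speak of *proportional intervals* if $\hat c\ge0$ and $B=\prod_i[-\hat c_i,\hat c_i]$.

The function $d(x,y)=\max_{b\in B}b^\top(x-y)$ is nonnegative and symmetric, and it satisfies the triangle inequality. For proportional intervals it equals $\sum_i\hat c_i|x_i-y_i|$. The regret of $x$ is

$$reg(x,\lambda)=\max_{y\in\mathcal X}\ \max_{c\in\mathcal U(\lambda)}c^\top(x-y)=\max_{y\in\mathcal X}\big(\hat c^\top(x-y)+\lambda\,d(x,y)\big).$$

Let $w\ge0$ be a weight function on $[0,1]$ with integral 1. We write $I(f)=\int_0^1f(\lambda)w(\lambda)\,d\lambda$ and denote the centroid by $m=I(\lambda)\in(0,1)$. The compromise problem is

$$val^*=\min_{x\in\mathcal X}val(x),\qquad val(x)=I\big(reg(x,\cdot)\big).\tag{C}$$

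A *$k$-size model* replaces $I$ by a sum $Q(f)=\sum_{j=1}^k\omega_jf(\bar\lambda_j)$ with weights $\omega_j>0$ and sizes $\bar\lambda_j\in[0,1]$. Its ratio $\rho(w,Q)$ is the least $\rho$ such that, in every instance, every minimizer $x$ of $Q(reg(x,\cdot))$ satisfies $val(x)\le\rho\,val^*$. We set $\rho_k(w)=\inf_Q\rho(w,Q)$, where $Q$ ranges over all $k$-size models.

### 2.2 Structure of the Regret Functions

Let $H_t(\lambda)=(\lambda-t)^+$. A regret function $f$ is nonnegative, nondecreasing, convex and piecewise linear. It is therefore a finite sum

$$f=f(0)+\sum_{t\in[0,1)}s_tH_t\qquad\text{with } f(0)\ge0,\ s_t\ge0.\tag{1}$$

The next lemma contains the inequalities behind the midpoint bound [8, 11].

**Lemma 1.** *Let $x,z\in\mathcal X$ have regret functions $f,g$, and let $\delta=\hat c^\top(x-z)$ and $D=d(x,z)$. Then for all $\lambda$,*

$$|f(\lambda)-g(\lambda)-\delta|\le\lambda D,\qquad f(\lambda)\ge\lambda D+\delta,\qquad g(\lambda)\ge\lambda D-\delta.$$

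*Proof.* The first inequality follows from $|d(x,y)-d(z,y)|\le D$. For the others, take $y=z$ and $y=x$ in the definition of regret. ∎

Most of our lower bounds use the following shortest path instances, which we call *ladders*.

**Lemma 2.** *Let points $(p_0,h_0),\dots,(p_N,h_N)$ satisfy $|h_i-h_{i-1}|\le p_i-p_{i-1}$ for all $i$. There is a shortest path instance with proportional intervals whose paths are $x^0,\dots,x^N$, where*

$$reg(x^i,\lambda)=\max_j\big(h_i-h_j+\lambda|p_i-p_j|\big).$$

*Proof.* Take two directed paths $u_0,\dots,u_N$ and $v_0,\dots,v_N$, and add arcs $(u_i,v_i)$ of cost 0. The source is $u_0$ and the sink is $v_N$. Give $(u_{i-1},u_i)$ and $(v_{i-1},v_i)$ the nonnegative costs whose sum is $p_i-p_{i-1}$ and whose difference is $h_i-h_{i-1}$. If $x^i$ is the path through $(u_i,v_i)$, then $\hat c^\top(x^i-x^j)=h_i-h_j$ and $d(x^i,x^j)=|p_i-p_j|$. ∎

We identify each path with its point. For example, the ladder $(0,0),(1,0),(2,0)$ has regrets $2\lambda,\lambda,2\lambda$. Hence the factor 2 for nominal solutions is tight for every $w$.

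## 3 Compromise Solutions from a Single Size

We first solve the classic min-max regret problem for $\mathcal U(m)$. For $\alpha,\beta\ge0$, let

$$V_{\alpha\beta}(\lambda)=\alpha(m-\lambda)^++\beta(\lambda-m)^+.$$

**Theorem 1.** *For every weight function $w$, the ratio of the model $Q(f)=f(m)$ is*

$$\rho=\sup_{\alpha,\beta\ge0}\ \frac{1+I(V_{\alpha\beta})}{I(\max\{1,V_{\alpha\beta}\})}.$$

*Proof.* *Upper bound.* Note that $\rho\ge1$. Let $x$ minimize the regret at $m$ and let $z$ be optimal for (C). With the notation of Lemma 1 and $R=g(m)$, we have $\delta+mD\le f(m)\le R$. Let $\ell$ be a supporting line of $g$ at $m$, and set

$$G=g-\ell,\qquad F=f-\ell-D(\lambda-m).$$

Then $G\ge0$, the function $F$ is convex, and $F(m)\le0$. By Lemma 1, $F\le G+\delta+mD\le G+R$. Hence

$$val(x)=R+I(F),\qquad val(z)=R+I(G)\ge I(\max\{R,F\}).$$

If $R=0$, this gives $val(x)\le val(z)$. Otherwise we scale the instance so that $R=1$.

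Let $t>m$ be the point with $F(t)=1$, or $t=1$ if there is none, and set $\beta=1/(t-m)$. Choose $\alpha$ in the same way to the left of $m$, and let $V=V_{\alpha\beta}$. By convexity of $F$, at every size either $F\le V\le1$ or $F\ge V\ge1$. The function $s\mapsto s-\rho\max\{1,s\}$ increases for $s\le1$ and does not increase for $s\ge1$. Therefore

$$val(x)-\rho\,val(z)\le1+I\big(F-\rho\max\{1,F\}\big)\le1+I\big(V-\rho\max\{1,V\}\big)\le0.$$

*Lower bound.* Fix $\alpha,\beta$ and $V=V_{\alpha\beta}$. Raising $\alpha$ up to $1/m$ does not change the denominator, so we may assume $\alpha\ge1/m$. Let $D=1/(2m)$ and consider the ladder

$$y^-=\big(-\alpha-\beta,\ m(\alpha+\beta)\big),\quad z=(0,0),\quad x=\big(D,\tfrac12\big),\quad y^+=(\alpha,\ m\alpha-1).$$

The slopes between consecutive points have absolute value at most $m$, so Lemma 2 applies. Using $\alpha\ge2D$, we obtain

$$reg(z,\lambda)=\max\{0,\ 1+\alpha(\lambda-m),\ (\alpha+\beta)(\lambda-m)\}=\alpha(\lambda-m)+\max\{1,V(\lambda)\},$$

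$$reg(x,\lambda)=1+D(\lambda-m)+(\alpha+\beta)(\lambda-m)^+.$$

Both regrets equal 1 at $m$. Comparison with $z$ gives $reg(y^-,m)\ge2m(\alpha+\beta)\ge2$ and $reg(y^+,m)\ge2m\alpha-1\ge1$. Thus $x$ is optimal for the size $m$. Since $I((\lambda-m)^+)=I((m-\lambda)^+)$, we have $val(x)=1+I(V)$, while $val(z)=I(\max\{1,V\})$. ∎

**Corollary 1.** *If $w$ is uniform on an interval, the ratio of the centroid size is exactly $\Phi=(1+\sqrt5)/2$.*

*Proof.* The quotient in Theorem 1 equals $1+I(\min\{1,V\})/I(\max\{1,V\})$. On each half of the interval, $V$ is uniformly distributed on some range $[0,A]$. On that half, the ratio of the two integrals is $A/2\le\frac12$ if $A\le1$, and $(2A-1)/(A^2+1)$ if $A\ge1$. As

$$A^2+1-\Phi(2A-1)=(A-\Phi)^2,$$

this ratio is at most $1/\Phi$, with equality for $A=\Phi$. Finally, $1+1/\Phi=\Phi$. ∎

Note that the length of the interval plays no role. The worst case for sizes in $[0.49,0.51]$ is the same as for sizes in $[0,1]$.

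For $w=1$, no other size $a$ can do much better. Consider the ladder

$$\big(-\tfrac1{1-a},\tfrac a{1-a}\big),\quad z=(0,0),\quad x=\big(\tfrac12,\tfrac a2\big),\quad(1,0),$$

where the first point is omitted if $a=1$. Here $x$ is optimal at size $a$, with $val(x)=3/4$, while $val(z)=1/2$. Hence $3/2\le\rho_1(1)\le\Phi$.

## 4 Compromise Solutions from $k$ Sizes

### 4.1 Upper Bounds

A partition $0=\lambda_0<\dots<\lambda_k=1$ into cells of positive weight defines a *centroid model*: $\omega_j$ is the weight of the $j$th cell, and $\bar\lambda_j$ is its centroid. On each cell, this model is exact for affine functions and does not overestimate convex functions. For $w=1$ it is the midpoint rule, and direct integration gives

$$I(H_t)=\tfrac12(1-t)^2,\qquad I(H_t)-Q(H_t)=\tfrac12\operatorname{dist}\big(t,\{\lambda_0,\dots,\lambda_k\}\big)^2.\tag{2}$$

The midpoint rule cannot approximate every value $val(x)$ within a bounded factor, since $Q(H_t)=0$ for $t$ close to 1. By Lemma 1, however, all good solutions suffer almost the same error in the last cell. The next lemma uses this. Let $M(t)=\int_t^1\lambda w(\lambda)\,d\lambda$.

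**Lemma 3.** *Let $Q$ be a centroid model with $I(H_t)\le\gamma\,Q(H_t)$ for all $t\in[0,\lambda_{k-1}]$ and with $M(\lambda_{k-1})\le\tau m$. Then $\rho(w,Q)\le\gamma+2\tau$.*

*Proof.* Taking $t=0$ shows that $\gamma\ge1$. Write $I-Q=e_1+e_2$, where $e_1$ is the error on the first $k-1$ cells and $e_2$ is the error on the last cell. Let $x$ minimize the model, let $z$ be optimal for (C), and use the notation of Lemma 1.

For $t\ge\lambda_{k-1}$ we have $e_1(H_t)=0$. For smaller $t$ we have $e_1(H_t)\le(\gamma-1)Q(H_t)$. By (1), it follows that $e_1(f)\le(\gamma-1)Q(f)$.

Lemma 1 gives $2mD\le Q(f)+Q(g)\le2Q(g)$. It also gives

$$e_2(f)-e_2(g)=e_2(f-g-\delta)\le2D\,M(\lambda_{k-1})\le2\tau\,Q(g).$$

Altogether,

$$I(f)\le\gamma\,Q(f)+e_2(f)\le(\gamma+2\tau)Q(g)+e_2(g)\le(\gamma+2\tau)I(g).\qquad∎$$

**Theorem 2.** *Let $k\ge2$ and $0<q<1$.*

*(a) For $w=1$, the centroid model with $\lambda_j=1-q^j$ for $j<k$ has ratio at most $1+\frac{(1-q)^2}{4q}+4q^{k-1}$. In particular,*

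$$\rho_k(1)\le1+\sinh^2\Big(\frac{\ln k}{k-1}\Big)+\frac4{k^2}.$$

*(b) For any $w$, the centroid model with $M(\lambda_j)=q^jm$ for $j<k$ has ratio at most $1/q+2q^{k-1}$. In particular,*

$$\rho_k(w)\le k^{1/k}(1+2/k).$$

*Proof.* (a) Consider any cell except the last. The distance from $t$ to its endpoints, divided by $1-t$, is largest at the midpoint, where it equals $r=(1-q)/(1+q)$. By (2), Lemma 3 applies with

$$\gamma=\frac1{1-r^2}=1+\frac{(1-q)^2}{4q},\qquad\tau=2q^{k-1}.$$

For the second claim, take $q=k^{-2/(k-1)}$.

(b) The partition exists because $M$ falls continuously from $m$ to 0. Let $t\in[\lambda_{j-1},\lambda_j]$ with $j<k$, and let $\theta=1-t/\lambda_j$. Then $H_t(\lambda)\le\theta\lambda$ for $\lambda\le\lambda_j$, and $H_t(\lambda)\ge\theta\lambda$ for $\lambda\ge\lambda_j$. Only the $j$th cell contributes an error, so

$$I(H_t)-Q(H_t)\le\theta\big(M(\lambda_{j-1})-M(\lambda_j)\big),\qquad Q(H_t)\ge\theta M(\lambda_j).$$

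Lemma 3 therefore applies with $\gamma=1/q$ and $\tau=q^{k-1}$. For the second claim, take $q=k^{-1/k}$. ∎

For example, with $w=1$, the same 50 sizes give a solution within 1% of the optimal compromise in every instance.

### 4.2 Lower Bounds

We construct two solutions whose regrets agree at all sizes of a given model and differ in between.

**Lemma 4.** *Let $(a_i,b_i)\subseteq[0,1]$ be finitely many disjoint open intervals that contain no size of $Q$, and let $t_i\in(a_i,b_i)$. Let $T_i$ be the tent function on $[a_i,b_i]$ with peak $T_i(t_i)=t_i$, and let $s_i=\frac{t_i}{t_i-a_i}+\frac{t_i}{b_i-t_i}$. Then, even on ladders,*

$$\rho(w,Q)\ge1+\frac{\sum_iI(T_i)}{m+\sum_is_iI(H_{t_i})}.$$

*Proof.* Define

$$\phi=\sum_is_iH_{t_i},\qquad\psi=\phi+\sum_iT_i=\sum_i\Big(\frac{t_i}{t_i-a_i}H_{a_i}+\frac{t_i}{b_i-t_i}H_{b_i}\Big).$$

Then $\phi\le\psi\le\phi+\lambda$ and $Q(\phi)=Q(\psi)$.

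A function $\sum_j\sigma_jH_{\tau_j}$ with $\sigma_j>0$ and $0\le\tau_1<\tau_2<\dots\le1$ equals $\max_{j\ge0}(\lambda P_j-h_j)$, where $P_j=\sum_{l\le j}\sigma_l$ and $h_j=\sum_{l\le j}\sigma_l\tau_l$. Take the points $(-P_j,h_j)$ obtained from $\psi$ and the points $(1+P_j,h_j)$ obtained from $\phi$. They satisfy the condition of Lemma 2, and they include $z=(0,0)$ and $x=(1,0)$. We find

$$reg(z,\cdot)=\max\{\psi,\lambda+\phi\}=\lambda+\phi,\qquad reg(x,\cdot)=\max\{\phi,\lambda+\psi\}=\lambda+\psi.$$

All heights are nonnegative. So every point to the left of $z$ has regret at least $\lambda+\phi$, and every point to the right of $x$ has regret at least $\lambda+\psi$. Hence $x$ minimizes the model, and $val(x)/val(z)$ is the stated bound. ∎

Note that ties are inessential, both here and in Theorem 1. Lowering the height of $x$ slightly makes it the unique minimizer.

**Lemma 5.** *Let at most $k$ points cut $[0,S]$ into intervals, and let $0<q<1$. Call such an interval $(u,v)$ long if $u\le qv$. The long intervals have total length at least $q^kS$.*

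*Proof.* Add the intervals from left to right, and track the fraction of their union that is covered by long intervals. After the first interval this fraction is 1. A long interval does not decrease it, and any other interval multiplies it by $u/v>q$. ∎

**Theorem 3.** *As $k\to\infty$,*

$$\rho_k(1)=1+(1+o(1))\Big(\frac{\ln k}k\Big)^2,\qquad\sup_w\rho_k(w)=1+(1+o(1))\frac{\ln k}k.$$

*Both lower bounds hold on ladders.*

*Proof.* Theorem 2 gives the upper bounds. Let $k$ be large and let $Q$ be any $k$-size model.

*Uniform weights.* Choose $q$ with $q^k=(\ln k)^3/k^2$, so that $r=(1-q)/(1+q)\sim\ln k/k$. The sizes of $Q$ cut $[\frac12,1]$ into intervals. Apply Lemma 5 in the coordinate $1-\lambda$. Let $(a_i,b_i)$ be the long intervals, with lengths $\ell_i$ and midpoints $t_i$. Then

$$\sum_iI(T_i)=\sum_i\frac{t_i\ell_i}2\ge\frac{q^k}8,\qquad s_iI(H_{t_i})=I(T_i)\Big(\frac{2(1-t_i)}{\ell_i}\Big)^2\le\frac{I(T_i)}{r^2}.$$

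Lemma 4 yields $\rho(1,Q)-1\ge1/(4q^{-k}+r^{-2})$. Since $q^{-k}=o(r^{-2})$, this is $(1-o(1))(\ln k/k)^2$.

*General weights.* Let $L=k^4$ and $m=L/(e^L-1)$. Set $w(\lambda)=m/(L\lambda^2)$ on $[e^{-L},1]$ and $w=0$ elsewhere. This function has integral 1 and centroid $m$. In the coordinate $u=\ln(1/\lambda)/L\in[0,1]$, we have $M(\lambda)=mu$.

Choose $q$ with $q^k=(\ln k)^2/k$, so that $1-q\sim\ln k/k$, and apply Lemma 5 in the coordinate $u$. Keep the long intervals $(a_i,b_i)$ whose $u$-length $\Delta_i$ is at least $k^{-2}$. Then

$$\sum_i\Delta_i\ge q^k-\frac{k+1}{k^2}\ge\frac{q^k}2.$$

Set $t_i=b_i/k$. Since $\ln(b_i/a_i)=L\Delta_i\ge k^2$, we have $t_i\ge ka_i$ and thus $s_i\le(k+1)/(k-1)$. On $[a_i,t_i]$ we have $T_i\ge\lambda-a_i$. Therefore

$$I(T_i)\ge\frac mL\Big(\ln\frac{t_i}{a_i}-1\Big)\ge\Big(1-\frac{1+\ln k}{k^2}\Big)m\Delta_i.$$

As the interval is long, $I(H_{t_i})\le M(a_i)\le m\Delta_i/(1-q)$. Lemma 4 now gives

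$$\rho(w,Q)-1\ge\frac{1-o(1)}{2q^{-k}+(1+o(1))/(1-q)}=(1-o(1))\frac{\ln k}k.\qquad∎$$

The uneven spacing in Theorem 2(a) matters. Applied to the single interval $(1-\frac1{2k},1)$ and its midpoint, Lemma 4 shows that the equidistant midpoint rule loses $\Omega(1/k)$.

### 4.3 Instance-Dependent Sizes

So far, the model was fixed before the instance. Reversing this order does not improve the rate for uniform weights.

**Theorem 4.** *Let $w=1$, $k\ge1$ and $r=\tanh\big(\ln(2k)/(4k)\big)$. There is an instance with proportional intervals in which every minimizer $x$ of every $k$-size model satisfies $val(x)\ge(1+r^2/5)\,val^*>0$.*

*Proof.* *The functions.* Let $q^{2k}=1/(2k)$, so that $r=(1-q)/(1+q)<1/4$. The points $1-q^j/2$, $j=0,\dots,2k$, bound $2k$ cells. A cell with midpoint $t_j$ has length $2r(1-t_j)$, and $1-t_j\ge1/(4k)$. Define

$$\phi=\sum_{j=1}^{2k}\frac{H_{t_j}}{k(1-t_j)^2},\qquad\text{so that } I(\phi)=1.$$

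For a set $K$ of cells, obtain the convex function $\phi_K$ by replacing $\phi$ with its chord on each cell in $K$. Each replacement adds a tent of area $r^2/(2k)$ and height $r/(2k(1-t_j))\le\frac12$. As all cells lie in $[\frac12,1]$, we have $\phi\le\phi_K\le\phi+\lambda$. We use $K=\emptyset$ and all sets with $|K|=k$.

*The instance.* Choose distinct nonzero vectors $v_K\in\mathbb F_2^b$, with $b$ sufficiently large. The first block of items is $\mathbb F_2^b$, where each item costs $2^{1-b}$. For $\sigma\in\{0,1\}$, the set $A_{K,\sigma}=\{u:v_K\cdot u=\sigma\}$ has cost 1; these sets are Hadamard codewords and their complements. The distance between $A_{K,0}$ and $A_{K,1}$ is 2. The distance between sets with different $K$ is 1.

Every linear piece of a function $\phi_K$ has the form $P(\lambda)=s(\lambda-t)$ with $s\ge0$ and $t\in[0,1]$, and the zero function is always a piece. For each nonzero piece, the second block has a cheap item of cost $s(1-t)/2$ and an expensive item of cost $s(1+t)/2$. Let $Y_0$ consist of all cheap items. Let $Y_P$ arise from $Y_0$ by exchanging the two items of $P$. The feasible solutions *of class $K$* are the sets $A_{K,\sigma}\cup Y_P$, where $P$ is a piece of $\phi_K$.

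*The regrets.* In the second block, the regret of $Y_P$ against $Y_{P'}$ with $P'\ne P$ is $s(\lambda+t)+P'(\lambda)$. This is at least $P'(\lambda)$, and for $P'=0$ it is at least $P(\lambda)$. Comparing with the solutions that contain $A_{K,1-\sigma}$, we see that every solution of class $K$ has regret at least $2\lambda+\phi_K$. Equality holds for $P=0$, because $\lambda+\phi_{K'}\le2\lambda+\phi_K$ for all $K'$.

Finally, add a new item of small cost $\eta>0$ to all solutions that contain $A_{\emptyset,0}$, and another such item to all solutions that contain $A_{\emptyset,1}$. The statements about classes $K\ne\emptyset$ remain true. The regrets in class $\emptyset$ now exceed $2\lambda+\phi$ strictly: by at least $2\eta\lambda$, and by at least $\eta$ at $\lambda=0$. Also, $val^*\le2+2\eta$.

Any $k$ sizes avoid the interiors of some set $K$ of $k$ cells, and $\phi_K=\phi$ at these sizes. So no solution of class $\emptyset$ minimizes the model. Every other solution has value at least $2+r^2/2$, and the claim follows for small $\eta$. ∎

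For $k=1$, this shows that even the best of all classic regret solutions, taken over all sizes, can miss the optimal compromise by a constant factor.

## 5 Compromise Solutions from the Iterative Algorithm

In this section $w=1$, as in the presentation of [5]. We restate the algorithm from that paper, listing the endpoints 0 and 1 explicitly.

**Algorithm 1 (Chassein and Goerigk).** Start with a finite set $\Lambda_0\supseteq\{0,1\}$, such as $\{0,\frac12,1\}$. For $j=0,1,\dots$:

1. Let $Q_j$ be the midpoint rule for the partition $\Lambda_j$. Find a minimizer $x^j$ of this model, with regret function $f_j$.
2. Set $LB^j=Q_j(f_j)$ and $UB^j=I(f_j)$. Stop if they are equal.
3. Obtain $\Lambda_{j+1}$ by adding all changepoints of $f_j$ to $\Lambda_j$.

We always have $LB^j\le val^*\le UB^j$.

**Theorem 5.** *There is an absolute constant $C$ such that, for every instance, start set and $\varepsilon>0$, at most $1+C/\sqrt\varepsilon$ iterations satisfy $UB^j-LB^j>\varepsilon\,val^*$.*

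*Proof.* Let $z$ be optimal for (C), with regret function $g$. By Lemma 1,

$$d(x^j,z)\le Q_j(f_j)+Q_j(g)\le2\,val^*.$$

If $val^*=0$, then $f_j-g$ is a constant. It is nonpositive by the choice of $x^j$, so all gaps vanish. Otherwise we scale so that $val^*=1$. There are then constants $\delta_j$ with

$$|f_j-g-\delta_j|\le2\quad\text{on }[0,1].\tag{3}$$

Let $s^j_t$ and $s^*_t$ be the coefficients of $f_j$ and $g$ in (1). By (2),

$$UB^j-LB^j=\tfrac12\sum_ts^j_t\operatorname{dist}(t,\Lambda_j)^2.\tag{4}$$

*Step 1: slope changes within windows.* Let $a_0=0$, and for $i\ge1$ let $a_i=1-i^{-2}$ and $W_i=[a_i,a_{i+1}]$. The lengths $|W_i|$ decrease and are $\Theta(i^{-3})$. Let $\gamma_i$ be the average slope of $g$ on $W_i$, and let $\gamma_0=0$.

By convexity, $\sum_{t\in W_i}s^j_t$ is at most the average slope of $f_j$ on $W_{i+1}$ minus its average slope on $W_{i-1}$, where the latter is read as 0 for $i=1$. By (3), this gives, for all $j$,

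$$\sum_{t\in W_i}s^j_t\le S_i:=\gamma_{i+1}-\gamma_{i-1}+\frac8{|W_{i+1}|}.$$

The difference $\gamma_{i+1}-\gamma_{i-1}$ is at most the sum of the $s^*_t$ with $t\in[a_{i-1},a_{i+2})$. Such points satisfy $(1-t)^2\ge(i+2)^{-4}$, and each $t$ lies in at most three of these intervals. Hence

$$\sum_{i\ge1}\frac{\gamma_{i+1}-\gamma_{i-1}}{(i+2)^4}\le3\sum_ts^*_t(1-t)^2\le6\,I(g)=6.$$

The Cauchy–Schwarz inequality now yields

$$\sum_{i\ge1}|W_i|\sqrt{S_i}\le\Big(6\sum_{i\ge1}|W_i|^2(i+2)^4\Big)^{1/2}+\sqrt8\sum_{i\ge1}\frac{|W_i|}{\sqrt{|W_{i+1}|}}=:C_0.\tag{5}$$

The terms of the two series are $\Theta(i^{-2})$ and $\Theta(i^{-3/2})$, so $C_0$ is a finite absolute constant.

*Step 2: changepoints close to 1.* Let $j\ge1$, and let $[a,b]$ be a cell of $\Lambda_j$. The function $f_0$ is affine on this cell, and $\psi=f_j-f_0-\delta_j+\delta_0$ satisfies $|\psi|\le4$ by (3). Therefore

$$\sum_{t\in(a,b)}s^j_t\operatorname{dist}(t,\Lambda_j)=\psi(a)+\psi(b)-2\psi\Big(\frac{a+b}2\Big)\le16.$$

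Let $N=\lfloor4/\sqrt\varepsilon\rfloor$. If $t\in(a,b)$ and $t\ge a_{N+1}$, then $\operatorname{dist}(t,\Lambda_j)$ is at most the length of $[a,b]\cap[a_{N+1},1]$. Summing over the cells, the points $t\ge a_{N+1}$ contribute at most $8(N+1)^{-2}\le\varepsilon/2$ to (4).

*Step 3: counting iterations.* Let $r_{ij}$ be the largest distance from $\Lambda_j$ of a changepoint of $f_j$ in $W_i$, or 0 if there is none. If iteration $j\ge1$ has a gap above $\varepsilon$, Steps 1 and 2 give $\sum_{i\le N}S_ir_{ij}^2>\varepsilon$. In particular,

$$\sum_{i=1}^N\min\{1,\ S_ir_{ij}^2/\varepsilon\}\ge1.\tag{6}$$

Fix $i$ and $r>0$. For each $j$ with $r_{ij}\ge r$, choose a changepoint that attains $r_{ij}$. It belongs to all later sets $\Lambda_{j'}$, so the chosen points have pairwise distance at least $r$. Hence there are at most $1+|W_i|/r$ such iterations. It follows that

$$\sum_j\min\Big\{1,\frac{S_ir_{ij}^2}\varepsilon\Big\}=\int_0^1\Big|\Big\{j:r_{ij}\ge\sqrt{\varepsilon u/S_i}\Big\}\Big|\,du\le1+2|W_i|\sqrt{S_i/\varepsilon}.$$

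Sum over $i\le N$ and use (5) and (6). The number of iterations $j\ge1$ with a gap above $\varepsilon$ is at most $N+2C_0/\sqrt\varepsilon\le(4+2C_0)/\sqrt\varepsilon$. ∎

After $k$ iterations, the best solution found thus has ratio $1+O(1/k^2)$. This is consistent with Theorem 4, since one iteration may add many sizes. The rate cannot be improved.

**Theorem 6.** *For every $N\ge2$ there is a ladder on which Algorithm 1, started with $\{0,\frac12,1\}$, has $UB^j>\big(1+\frac1{10N^2}\big)val^*$ in each of its first $N-1$ iterations.*

*Proof.* Let $\eta=1/(10N^2)$ and $t_i=\frac12+\frac i{2N}$, and define

$$p(t)=2-\frac1{2t},\qquad h(t)=1-\frac1{4t}-\frac t2.$$

The ladder consists of $(0,0)$, the points $y^i=(p_i,h_i)$ for $i=1,\dots,N$, and $(4,1)$. Here $p_i=p(t_i)$ and $h_i=h(t_i)$, except that $h_N=h(1)-\eta$.

We have $1<p_i\le\frac32$ and $0<h_i<\frac13$. Moreover, $|h'|\le p'/2$ on $[\frac12,1]$, and $p_N-p_{N-1}\ge1/(4N)\ge2\eta$. So Lemma 2 applies. The regret of $y^i$ is attained at one of the two outer points, which gives

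$$reg(y^i,\lambda)=h_i+\lambda p_i+H_{t_i}(\lambda)/t_i.$$

Thus $val(y^i)=1$ for $i<N$. The regret of $y^N$ is affine, so its value is $1-\eta$ under $I$ and under every midpoint rule. The two outer points have regret at least $4\lambda-1$, and hence value at least 1 under every midpoint rule.

Suppose that $\Lambda_j\subseteq\{0,\frac12,t_1,\dots,t_N\}$, and let $i<N$. By (2), the model value of $y^i$ is 1 if $t_i\in\Lambda_j$. Otherwise it is at most $1-1/(8N^2)<1-\eta$. As long as some $t_i$ is missing, the algorithm therefore selects such a $y^i$ and adds only the point $t_i$. The first $N-1$ iterations all have $UB^j=1$, while $val^*=1-\eta$. ∎

## 6 Consequences for Specific Problems

We now consider intervals of arbitrary widths, $B=\prod_i[-b_i,b_i]$ with $0\le b\le\hat c$, and $w=1$. For $0<\varepsilon<1$, let $l=\lceil\varepsilon^{-1/2}\rceil$, $q=1-1/l$ and $k=1+\lceil l\ln(8/\varepsilon)\rceil$. Theorem 2(a) then gives a model with rational sizes and weights whose ratio is at most $1+\varepsilon$.

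### 6.1 Shortest Path and Assignment

Suppose that, for all $c\ge0$, the nominal problem has optimal value $\min\{c^\top y:Ay\ge a,\ y\ge0\}$. Dualizing it at each size, as in [1, 5], turns the model into

$$\begin{aligned}\min\ &\sum_{j=1}^k\omega_j\big((\hat c+\bar\lambda_jb)^\top x-a^\top u^j\big)\\ \text{s.t. }&(A^\top u^j)_i\le\hat c_i+\bar\lambda_jb_i(2x_i-1)&&\forall i,j\\ &x\in\mathcal X,\quad u^j\ge0&&\forall j.\end{aligned}$$

**Corollary 2.** *For the shortest path and assignment problems, a $(1+\varepsilon)$-optimal compromise can be found by solving one mixed-integer program. It has $O(\varepsilon^{-1/2}\log(2/\varepsilon))$ times as many variables and constraints as the classic min-max regret formulation.*

### 6.2 Minimum Selection

Let $\mathcal X=\{x\in\{0,1\}^n:\sum_ix_i=p\}$. The compromise problem is solved in [5] for proportional intervals. For arbitrary widths, we combine Theorem 2 with the threshold argument known from the classic problem [2, 7].

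**Corollary 3.** *The compromise selection problem with arbitrary interval widths has a polynomial-time approximation scheme.*

*Proof.* The sum of the $p$ smallest entries of $c$ is $\max_\theta\big(p\theta-\sum_i(\theta-c_i)^+\big)$, and the maximum is attained at an entry of $c$. Applying this to the worst-case scenario of $x$ gives

$$reg(x,\lambda)=\min_\theta\sum_i\Big(x_i(\hat c_i+\lambda b_i-\theta)^++(1-x_i)(\theta-\hat c_i+\lambda b_i)^+\Big),$$

where $\theta$ ranges over the $2n$ numbers $\hat c_i\pm\lambda b_i$. Enumerate the $(2n)^k$ choices of one threshold per size. Each choice leaves a nominal selection problem, and the best result minimizes the $k$-size model. ∎

## 7 Conclusion

The number of sizes needed for a near-optimal regret compromise depends only on the accuracy. For uniform weights, the mean size guarantees the golden ratio, the best $k$ sizes lose $(1+o(1))(\ln k/k)^2$, and $k$ iterations of the algorithm of Chassein and Goerigk lose $\Theta(1/k^2)$ in the worst case.

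These results bound the number of sizes and iterations. The models themselves remain NP-hard for problems such as shortest path. Our constant in Theorem 5 is also too large to account for the particular iteration counts reported in [5].

Two questions remain open. The first is the exact value of $\rho_1(1)$, which lies between $3/2$ and the golden ratio. The second is whether compromise selection with arbitrary interval widths can be solved exactly in polynomial time.
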